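# Wavefronts Determine the Achievable Gain of Distributed Gray-Box Control with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust distributed synthesis from noisy data becomes infeasible when the data leave too much uncertainty, yet a controller that keeps learning may still succeed. We determine exactly when some causal distributed controller achieves an $\ell_2$-gain independent of the network size. We consider bounded-degree networks with communication delays and known, uniformly controllable subsystems. The unknown couplings enter through the input channels and lie in bounded convex sets, which must be centrally symmetric for agents with several inputs. We define a *wavefront gain* $\Phi$, which measures the amplification along paths that no message can overtake. No controller, even a nonlinear and randomized one, has gain below $\Phi$. Conversely, an explicit deterministic controller has a gain bounded in terms of $\Phi$ and local constants only, and polynomial in $\Phi$ on networks of polynomial growth. For norm-bounded uncertainty, the criterion is a weighted count of shortest paths. If messages are faster than the physical coupling by any fixed factor, every bounded level of uncertainty can be tolerated.

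**Keywords:** Adaptive control, communication delays, data informativity, fundamental limitations, interconnected systems

## 1. Introduction

An agent in a large interconnected system often knows its own dynamics but not its interactions with its neighbors. Nestor and Teng (2026) treat this gray-box setting by forming an uncertainty set for each agent from local data and prior knowledge. A static distributed controller is then obtained from neighborhood linear matrix inequalities (LMIs). In their experiments, every data-driven design becomes infeasible at a sufficiently high noise level, and they name adaptive design as future work.

Infeasibility of an LMI does not show that the data are inadequate, since the agents could probe the plant, learn online and relay their measurements. This raises a question that is independent of the design method. *Given the uncertainty left by the data and a communication network, does any distributed controller have a disturbance gain that stays bounded as the network grows?*

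We answer this question for matched uncertainty. The answer comes from a race between disturbances and messages. An agent that is warned of a large disturbance can probe at a comparable scale and learn its couplings in time. An agent that is not warned cannot trust what it learned online at a smaller scale, because a comparatively negligible disturbance could have corrupted it.

### 1.1 Related Work

Data informativity (van Waarde et al., 2020) asks whether one controller works for all plants consistent with a dataset. Berberich et al. (2023) combine data with prior knowledge, and Nestor and Teng (2026) distribute their design. The last two designs use a common quadratic Lyapunov function. Shakouri et al. (2026) show that robust stabilization can require nonlinear dynamic feedback.

The limits of arbitrary causal feedback were studied by Xie and Guo (2000) for a scalar nonlinear plant. Centralized adaptive controllers with finite $\ell_2$-gain are given by Cusumano and Poolla (1988), Rantzer (2021) and Chen et al. (2021). For unstructured plants, an exponential dependence on the dimension is unavoidable (Chen and Hazan, 2021).

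For networks, Gavel and Šiljak (1989) handle matched couplings in continuous time by high gain, a mechanism that is unavailable in discrete time. The closest works are the following two. Yu et al. (2023) prove input-to-state stability of a distributed learning scheme with communication delays, given a known amplitude bound on the disturbance. Their plants need not have matched couplings, but their result does not characterize the achievable gain. Renganathan et al. (2023) give upper and lower gain bounds for stable scalar subsystems that are coupled through their inputs and have finitely many candidate models.

For known plants, communication at least as fast as the physical propagation makes optimal distributed control convex (Bamieh and Voulgaris, 2005; Rotkowitz et al., 2010). We find that, for uncertain plants, equal speed and strictly greater speed behave very differently.

Our controller uses several existing ideas. Prediction by combining recorded samples follows Willems et al. (2005). Probing in proportion to the signal level goes back to Kreisselmeier and Smith (1986). Declining to predict on unfamiliar regressors appears in Strehl and Littman (2007), and the determinant argument of Lemma 4 is standard in least squares (Lai and Wei, 1982).

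### 1.2 Main Contributions

We assume known controllable subsystems, matched couplings, and convex uncertainty sets that are symmetric or belong to single-input agents. Local dimensions, degrees and norms are uniformly bounded. Let $\gamma^\star$ be the best worst-case $\ell_2$-gain over all causal controllers that respect the communication delays.

1. We prove that $\gamma^\star$ is bounded on a family of networks **if and only if** the wavefront gain $\Phi$ is bounded. On networks of polynomial growth, $\Phi\le\gamma^\star\le(2\Phi)^C$ for every instance (Theorems 2 and 6, Corollary 7).
2. If messages are faster than the coupling by a factor $1+\theta$, with $0<\theta\le1$, then $\gamma^\star\le e^{C/\theta}$. No smallness of the uncertainty is needed, and the order $1/\theta$ is sharp (Corollary 7, Proposition 8).
3. For norm-bounded uncertainty, the criterion can be evaluated in polynomial time. On a $D$-dimensional grid with one message exchange per step, the critical squared uncertainty radius is exactly $1/D$. Designs with a common quadratic Lyapunov function already fail above $1/(2D+1)$ (Section 4).

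### 1.3 Notation

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $[v_j]_{j\in\mathcal I}$ is a stacked vector. Time is a superscript. All signals vanish at negative times, and $\|x\|_T^2:=\sum_{k\le T}\|x^k\|^2$. The letter $C$ denotes constants that depend only on the bound $\kappa$ defined below and may change between occurrences.

## 2. Problem Formulation

The agents $\mathcal V=\{1,\dots,M\}$ are coupled by a directed graph $\mathcal G_P$. The neighborhood $\mathcal N_i$ consists of $i$ and its in-neighbors. Agent $i$ has state $x_i^k\in\mathbb R^{n_i}$ and input $u_i^k\in\mathbb R^{m_i}$, and measures $z_i^k:=[x_j^k]_{j\in\mathcal N_i}$. The dynamics are

$$
x_i^{k+1}=A_i'x_i^k+B_i\big(\Delta_i^{\rm tr}z_i^k+u_i^k\big)+d_i^k,\qquad x^0=0, \tag{1}
$$

with performance output $y^k=(x^k,u^k)$. The uncertainty is *matched* because it enters through $B_i$. This covers fully actuated networks with arbitrary unknown state matrices, as well as the swing equations used by Nestor and Teng (2026).

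**Assumption 1.** Each pair $(A_i',B_i)$ is known and controllable, with inputs scaled so that $B_i^\top B_i=I$.

We fix gains $K_i$ for which $J_i:=A_i'+B_iK_i$ is nilpotent, and write $J=\operatorname{diag}(J_i)$ and $B=\operatorname{diag}(B_i)$.

**Assumption 2.** The matrices $\Delta_i^{\rm tr}$ consistent with the offline data and prior knowledge form a known nonempty compact convex set $\mathbf\Delta_i$. For each $i$, either $\mathbf\Delta_i$ is symmetric about some point or $m_i=1$.

Norm balls and the matrix ellipsoids produced by quadratic noise bounds are symmetric. For single-input agents, their intersections are also covered. Define

$$
\mathbf H_i:=\{\tfrac12(\Delta-\Delta'):\Delta,\Delta'\in\mathbf\Delta_i\}.
$$

For every $z$, the set $\mathbf\Delta_iz$ has a center of symmetry $c_i(z)$. Reflecting $\Delta_i^{\rm tr}z$ in this center shows that

$$
\Delta_i^{\rm tr}z-c_i(z)\in\mathbf H_iz. \tag{2}
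$$

**Assumption 3.** The communication delays form an integer-valued metric $\lambda$ on $\mathcal V$, with $\lambda(i,j)\le1$ for $j\in\mathcal N_i$.

Let $\operatorname{dist}$ be the undirected hop distance in $\mathcal G_P$. The control law of Nestor and Teng (2026) uses one exchange between neighbors per step. With relaying, this gives $\lambda=\operatorname{dist}$. Messages that travel $1+\theta$ hops per step give $\lambda=\lceil\operatorname{dist}/(1+\theta)\rceil$.

Let $b(r):=\max_i|\{j:\lambda(i,j)\le r\}|$. We fix an integer $\kappa\ge2$ such that:

- every $z_i$ has dimension at most $\kappa$, and $b(r)\le\kappa^r$ for all integers $r\ge1$;
- $A_i'$, $K_i$, all elements of $\mathbf\Delta_i$, and a right inverse of $[J_i^{n_i-1}B_i\ \cdots\ B_i]$ have norm at most $\kappa$.

In particular, $J^\kappa=0$ and $\sum_i\|z_i\|^2\le\kappa\|x\|^2$.

A controller is *admissible* if each $u_i^k$ is a measurable function of

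$$
\{z_j^s:\ s+\lambda(i,j)\le k\}
$$

and of a shared random seed. These functions may be designed centrally from all known matrices and all offline data. The controller *has gain $\gamma$* if, for some finite $\beta$,

$$
\mathbb E\|y\|_T^2\le\gamma^2\,\mathbb E\|d\|_T^2+\beta \tag{3}
$$

holds for all $T$, all $\Delta^{\rm tr}\in\prod_i\mathbf\Delta_i$, and all disturbances, including those generated by causal state feedback. We let $\gamma^\star$ be the infimum of such $\gamma$ over admissible controllers.

**Remark 1.** The offset $\beta$ may depend on $M$, so any initial experiment of finite energy is free of charge. This strengthens the lower bound. Our controller has $\beta=0$ and uses no randomness.

## 3. Main Results

### 3.1 Wavefronts and Their Gain

A *wavefront* is a function $\tau:\mathcal V\to\mathbb Z$ such that

$$
|\tau(i)-\tau(j)|\le\lambda(i,j)\qquad\text{for all }i,j.
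$$

It describes a disturbance that reaches agent $i$ at time $\tau(i)$ and is never overtaken by a message. Its *layers* are its level sets.

Identify $H\in\mathbf H:=\prod_i\mathbf H_i$ with the global matrix with blocks $H_{ij}$, $j\in\mathcal N_i$. Let $H_\tau$ retain only the blocks with $\tau(i)=\tau(j)+1$. The matrix $H_\tau B$ maps each layer to the next, so it is nilpotent. The **wavefront gain** is

$$
\Phi:=\max_{\tau}\ \max_{H\in\mathbf H}\ \big\|(I-H_\tau B)^{-1}\big\|\ \ge1. \tag{4}
$$

We also set $g_a:=\max_{\tau,H}\|(H_\tau B)^a\|$, so that $\Phi\le\sum_{a\ge0}g_a$.

A directed path $i_0\to\dots\to i_a$ in $\mathcal G_P$ is *geodesic* if $\lambda(i_0,i_a)=a$. Let $\ell$ be the greatest length of a geodesic path.

**Lemma 1.** *Let $\zeta:=1+1/(4\Phi)$. Then $g_a\le\min\{\Phi,\,2\Phi\zeta^{-a}\}$, and $g_a=0$ for $a>\ell$. Moreover, for every wavefront $\tau$ and all $H^{(1)},\dots,H^{(a)}\in\mathbf H$,*

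$$
\big\|H^{(a)}_\tau B\cdots H^{(1)}_\tau B\big\|\le g_a. \tag{5}
$$

*Proof.* The product in (5) maps layer $t$ to layer $t+a$, so its norm is the largest norm of these blocks. The block that starts at layer $t$ uses only the rows of $H^{(c)}$ in layer $t+c$. Since $\mathbf H$ is a product set, these rows can be collected into a single $H\in\mathbf H$. This proves (5).

Let $F=H_\tau B$. We have $\|(I-F)^{-1}F\|\le\Phi+1\le2\Phi$ and

$$
I-\zeta F=(I-F)\big(I-(\zeta-1)(I-F)^{-1}F\big).
$$

Hence $\|(I-\zeta F)^{-1}\|\le2\Phi$. The $(t+a,t)$ block of $F^a$ equals that block of $(I-F)^{-1}$, and also equals $\zeta^{-a}$ times that block of $(I-\zeta F)^{-1}$. This gives both bounds on $g_a$.

Finally, a path along which $\tau$ increases at every step is geodesic, so $F^a=0$ for $a>\ell$. ∎

### 3.2 A Lower Bound for Every Controller

**Theorem 2.** *Under Assumptions 1–3, $\gamma^\star\ge\Phi$.*

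*Proof.* Consider an admissible controller satisfying (3). Fix a wavefront $\tau$, shifted so that its minimum is $1$, and let $T=\max\tau$. Fix $H\in\mathbf H$ and a vector $f=[f_i]$ with $f_i\in\mathbb R^{m_i}$.

By convexity, there are $\bar\Delta_i\in\mathbf\Delta_i$ with $\bar\Delta_i\pm H_i\in\mathbf\Delta_i$. Let $\bar x$ be the closed-loop trajectory for the plant $\bar\Delta$ and $d=0$. Then $\mathbb E\|\bar x\|_T^2\le\beta$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_T$, independently of the seed. Choose the plant $\Delta_i^{\rm tr}=\bar\Delta_i+\sigma_{\tau(i)}H_i$. Set $d_i^k=0$ for $k\ge\tau(i)$, and for $0\le k<\tau(i)$ set

$$
d_i^k=-\sigma_{\tau(i)}B_i\!\!\sum_{j\in\mathcal N_i:\ \tau(j)>k}\!\!H_{ij}x_j^k\;+\;\mathbf 1_{\{k=\tau(i)-1\}}\,\sigma_1\cdots\sigma_{\tau(i)}B_if_i. \tag{6}
$$

The first term hides the signs from all experiments made ahead of the wavefront.

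*Step 1: with the same seed, $x_i^k=\bar x_i^k$ whenever $k<\tau(i)$.* We use induction on time. Let $k\le\tau(i)-2$. Every measurement $z_j^s$ available to agent $i$ at time $k$ satisfies

$$
s\le\tau(i)-2-\lambda(i,j)\le\tau(j)-2.
$$

Thus $s<\tau(l)$ for all $l\in\mathcal N_j$. By the induction hypothesis, these measurements agree with the reference trajectory, and therefore so do $z_i^k$ and $u_i^k$. The sum in (6) runs over all of $\mathcal N_i$ and cancels the term $\sigma_{\tau(i)}B_iH_iz_i^k$ in (1). Hence $x_i^{k+1}=\bar x_i^{k+1}$.

The first term of (6) consequently has total energy at most $\kappa^3\|\bar x\|_T^2$, which gives

$$
\mathbb E\|d\|_T^2\le\big(\|f\|+\sqrt{\kappa^3\beta}\big)^2. \tag{7}
$$

*Step 2: the states on the wavefront.* By (1), (6) and induction, $x^k$ depends only on the seed and on the signs $\sigma_t$ with $t\le k$. For $t=\tau(i)$,

$$
x_i^t=r_i+\sigma_tB_i\!\!\sum_{j:\ \tau(j)=t-1}\!\!H_{ij}x_j^{t-1}+\sigma_1\cdots\sigma_tB_if_i,
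$$

where $r_i=A_i'x_i^{t-1}+B_i(\bar\Delta_iz_i^{t-1}+u_i^{t-1})$ does not depend on $\sigma_t$. All terms are integrable by (3) and (7).

Let $\xi_i:=\mathbb E[\sigma_1\cdots\sigma_{\tau(i)}x_i^{\tau(i)}]$. Multiplying the last display by $\sigma_1\cdots\sigma_t$ and taking expectations eliminates $r_i$. We obtain $\xi=B(H_\tau\xi+f)$, and thus $\xi=B(I-H_\tau B)^{-1}f$.

Averaging (3) over the signs and using Jensen's inequality yields

$$
\|(I-H_\tau B)^{-1}f\|^2=\|\xi\|^2\le\mathbb E\|x\|_T^2\le\gamma^2\big(\|f\|+\sqrt{\kappa^3\beta}\big)^2+\beta.
$$

Scaling $f$ to infinity gives $\gamma\ge\|(I-H_\tau B)^{-1}\|$. ∎

### 3.3 Propagation Along Thick Wavefronts

Learning takes several steps, so errors can persist for some time behind a wavefront. We show that a bounded thickness costs only a polynomial factor. Set

$$
P:=\kappa^4,\qquad R:=(4\kappa^2+1)P+2.
$$

**Lemma 3.** *There are $G\le(2\Phi)^C$ and a positive integer*

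$$
h\le C\min\{\ell+1,\ \Phi\log(2\Phi)\} \tag{8}
$$

*with the following property. Let $\tau$ be a wavefront, and let $H^s\in\mathbf H$ be a time sequence with $H_i^s=0$ unless $0\le s-\tau(i)<R$. Then every product*

$$
\Psi=(J+BH^{s+n-1})\cdots(J+BH^s),\qquad n\ge0,
$$

*has norm at most $G$, and has norm at most $1/2$ if $n=h$.*

*Proof.* Expand $\Psi$ into words in the three letters $J$, $BH_\tau^t$ and $B(H^t-H^t_\tau)$. Each letter has norm at most $\kappa^2$. Call the last two *coupling letters*, and call $BH^t_\tau$ a *front letter*.

A block of a word is a sum over paths with transitions $(j,t)\to(i,t+1)$. Define the *lag* of $(i,t)$ as $t-\tau(i)$. A front letter preserves the lag, and every other letter increases it by at least one. On a path with a nonzero contribution, the lag immediately after any coupling letter lies in $\{1,\dots,R\}$.

A nonzero word therefore has at most $R$ non-front letters from its first coupling letter to its last. Since $J^\kappa=0$, it has at most $R':=R+2\kappa$ non-front letters in total. There are at most $(2n+1)^{R'}$ such words.

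The front letters of such a word form at most $R'+1$ runs, of total length at least $n-R'$. By (5), a run of length $a$ has norm at most $\kappa^2g_{a-1}$. Lemma 1 and $\log\zeta\ge1/(5\Phi)$ give

$$
\|\Psi\|\le C(2n+1)^{R'}(2\Phi)^{R'+1}e^{-n/(5\Phi)}.
$$

The right-hand side is at most $(2\Phi)^C$ for all $n$, and at most $1/2$ for some $n\le C\Phi\log(2\Phi)$.

Finally, a run longer than $\ell+1$ vanishes, so $\Psi=0$ for $n>R'+(R'+1)(\ell+1)$. We take for $h$ the smaller of these two choices of $n$. ∎

### 3.4 Distributed Controller Synthesis

We now construct a controller whose significant errors are confined to thick wavefronts. With $h$ from Lemma 3, set

$$
b:=b(h),\qquad \eta:=(2\Phi b)^{-C_1},\qquad\varepsilon:=\eta^3,
$$

where $C_1$ is sufficiently large in terms of $\kappa$.

**Probing.** Color the agents greedily with $\kappa^2$ colors so that distinct agents within delay $2$ have different colors. The members of any neighborhood then have distinct colors.

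Divide time into cycles of $P$ steps. Divide each cycle into $\kappa^3$ slots of $\kappa$ steps, one for each pair of a color and an index $a\le\kappa$. In the slot for its color and an index $a\le n_i$, agent $i$ takes as $\pi_i^k$ an input sequence that steers $(J_i,B_i)$ from zero to the $a$-th unit vector. At all other times $\pi_i^k=0$. These inputs can be chosen with $\|\pi_i^k\|\le\kappa$.

During the cycle that starts at time $k_0$, the probing signal is

$$
v_i^k=p_i\pi_i^k,\qquad p_i:=\eta\max\big\{\|z_j^s\|:\ k_0-h\le s\le k_0-\lambda(i,j)\big\}. \tag{9}
$$

Thus each agent probes in proportion to the largest recent signal that it has heard of. A given $z_j^s$ enters (9) for at most $b$ agents and $h+P$ time steps, so

$$
\|v\|_T\le C\eta\sqrt{bh}\,\|x\|_T. \tag{10}
$$

**Cancellation.** At time $s+1$, agent $i$ can compute

$$
w_i^s:=B_i^\top(x_i^{s+1}-A_i'x_i^s)-u_i^s=\Delta_i^{\rm tr}z_i^s+B_i^\top d_i^s.
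$$

It stores $Z_i^k=[z_i^{k-h}\ \cdots\ z_i^{k-1}]$ and $W_i^k=[w_i^{k-h}\ \cdots\ w_i^{k-1}]$, and looks for a vector $\alpha$ with

$$
\|z_i^k-Z_i^k\alpha\|\le\varepsilon\|z_i^k\|,\qquad\|\alpha\|\le1/\varepsilon. \tag{11}
$$

If there is none, the agent is *surprised* at time $k$. Otherwise it selects the solution of least norm. The control law is

$$
u_i^k=K_ix_i^k+v_i^k-\begin{cases}c_i(z_i^k)&\text{if surprised,}\\ W_i^k\alpha&\text{otherwise.}\end{cases} \tag{12}
$$

This controller is admissible and has finite memory. With $e_i^k:=\Delta_i^{\rm tr}z_i^k+u_i^k-K_ix_i^k-v_i^k$, the closed loop is

$$
x^{k+1}=Jx^k+B(e^k+v^k)+d^k. \tag{13}
$$

If agent $i$ is surprised, then $e_i^k\in\mathbf H_iz_i^k$ by (2), and in particular $\|e_i^k\|\le\kappa\|z_i^k\|$. Otherwise (11) gives

$$
\|e_i^k\|\le\kappa\varepsilon\|z_i^k\|+\varepsilon^{-1}\Big(\sum_{s=k-h}^{k-1}\|d_i^s\|^2\Big)^{1/2}. \tag{14}
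$$

**Lemma 4.** *Let $E>0$. In any $h$ consecutive steps, an agent $i$ has fewer than $4\kappa$ surprises with $\varepsilon E\le\|z_i^s\|\le E$.*

*Proof.* Suppose that $q_1,\dots,q_{4\kappa}$ are the measurements at such surprises, in chronological order. Let $V_0=\varepsilon^6E^2I$ and $V_c=V_{c-1}+q_cq_c^\top$.

If $q_c^\top V_{c-1}^{-1}q_c\le\varepsilon^{-2}$, then the equation

$$
[q_1\ \cdots\ q_{c-1}]\,\alpha+\varepsilon^3E\,\alpha'=q_c
$$

has a solution with $\|(\alpha,\alpha')\|\le1/\varepsilon$. Its second term has norm at most $\varepsilon^2E\le\varepsilon\|q_c\|$. The earlier measurements are still stored, so (11) is solvable, contrary to the surprise.

Hence $\det V_c>\varepsilon^{-2}\det V_{c-1}$ for every $c$, and

$$
\varepsilon^{-8\kappa}<\det V_{4\kappa}/\det V_0\le(1+4\kappa\varepsilon^{-6})^\kappa.
$$

This is false for $\varepsilon\le1/(3\kappa)$. ∎

The analysis needs a local signal scale that varies slowly across the network. Fix a time $k$. Let $\nu(i,l)$ be the least number of jumps, each of delay at most $h$, that lead from $i$ to $l$. Define

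$$
E_i:=\max_l\,(2b)^{-\nu(i,l)}\max_{k-h\le s<k}\|z_l^s\|,\qquad
\rho_i^2:=\sum_{l\in\mathcal N_i}\sum_{s=k-2h}^{k-1}\|d_l^s\|^2.
$$

At most $b^t$ agents lie within $t$ jumps of a given agent, and $\sum_{t\ge0}b^t(2b)^{-2t}\le2$. Therefore

$$
E_j\le2bE_i\ \text{ if }\lambda(i,j)\le h,\qquad \sum_iE_i^2\le2\kappa\sum_{s=k-h}^{k-1}\|x^s\|^2. \tag{15}
$$

Let $S$ be the set of *significant surprises*. These are the pairs $(i,s)$ with $k-h\le s<k$ such that agent $i$ is surprised at time $s$ and

$$
\|z_i^s\|>\eta E_i,\qquad\rho_i\le\varepsilon^2E_i.
$$

**Lemma 5.** *There is a wavefront $\tau$ such that $0\le s-\tau(i)<R$ for all $(i,s)\in S$.*

*Proof.* It suffices to prove that

$$
s'<s+\lambda(i,j)+R\qquad\text{for all }(j,s),(i,s')\in S. \tag{16}
$$

Indeed, $\tau(i):=\min_{(j,s)\in S}\,(s+\lambda(i,j))$ is a wavefront by the triangle inequality, and (16) gives the required bounds. If $S$ is empty, any constant $\tau$ will do.

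Suppose that (16) fails for some pair. Then $\lambda(i,j)\le h$ and $E_i>0$. By the choice of $R$, there are $4\kappa^2$ cycles whose starting times satisfy

$$
s+\lambda(i,j)+1\le k_0,\qquad k_0+P\le s'-1.
$$

In each of these cycles, $z_j^s$ enters (9) for every $l\in\mathcal N_i$. By (15),

$$
p_l\ge\eta\|z_j^s\|\ge\eta^2E_i/(2b). \tag{17}
$$

Apply Lemma 4 to each $l\in\mathcal N_i$ with $E=E_l$. Since $|\mathcal N_i|\le\kappa$, one of these cycles contains no surprise of any $l\in\mathcal N_i$ with $\|z_l^t\|\ge\varepsilon E_l$. Throughout that cycle, for all $l\in\mathcal N_i$, the two error bounds and (15) give

$$
\|e_l^t\|+\|d_l^t\|\le\kappa\varepsilon E_l+2\rho_i/\varepsilon\le Cb\varepsilon E_i.
$$

Because $J^\kappa=0$, equation (13) expresses the state at the end of a slot in terms of $e$, $v$ and $d$ during that slot. At most one member of $\mathcal N_i$ probes in any slot. For each coordinate of $z_i$, belonging to agent $l$ say, the cycle thus yields a sample $z_i^t$ equal to $p_l$ times the corresponding unit vector, up to an error $Cb\varepsilon E_i$.

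Divide these samples by their amplitudes. By (17), they form a square matrix that differs from the identity by at most $Cb^2\varepsilon/\eta^2=Cb^2\eta\le1/2$. All the samples are columns of $Z_i^{s'}$, and $\|z_i^{s'}\|\le E_i$. Hence

$$
z_i^{s'}=Z_i^{s'}\alpha\quad\text{for some $\alpha$ with}\quad\|\alpha\|\le4b/\eta^2\le1/\varepsilon.
$$

Agent $i$ is therefore not surprised at time $s'$, a contradiction. ∎

**Theorem 6.** *Under Assumptions 1–3, the controller (12) satisfies*

$$
\|y\|_T\le\big(2\Phi\,b(h)\big)^C\|d\|_T
$$

*for every $\Delta^{\rm tr}\in\prod_i\mathbf\Delta_i$, every disturbance sequence and every $T$, where $h$ obeys (8). Consequently,*

$$
\Phi\ \le\ \gamma^\star\ \le\ \big(2\Phi\,b(h)\big)^C. \tag{18}
$$

*Proof.* Fix $k$ and consider the times $k-h\le s<k$. For $(i,s)\in S$, choose $H_i^s\in\mathbf H_i$ with $e_i^s=H_i^sz_i^s$. For all other pairs, set $H_i^s=0$.

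If $(i,s)\notin S$, then agent $i$ is not surprised, or $\|z_i^s\|\le\eta E_i$, or $E_i<\rho_i/\varepsilon^2$. In every case,

$$
\|e_i^s\|\le\kappa\eta E_i+\kappa\varepsilon^{-2}\rho_i.
$$

Thus (13) becomes $x^{s+1}=(J+BH^s)x^s+f^s$, where by (15)

$$
\|f^s\|\le C\eta\Big(\sum_{t=k-h}^{k-1}\|x^t\|^2\Big)^{1/2}+C\varepsilon^{-2}\Big(\sum_{t=k-2h}^{k-1}\|d^t\|^2\Big)^{1/2}+\|v^s\|.
$$

By Lemma 5, the matrices $H^s$ satisfy the hypothesis of Lemma 3. It follows that

$$
\|x^k\|\le\tfrac12\|x^{k-h}\|+G\sum_{s=k-h}^{k-1}\|f^s\|.
$$

Substitute the bound on $\|f^s\|$, take the $\ell_2$-norm over $k\le T$, and use (10):

$$
\|x\|_T\le\tfrac12\|x\|_T+CGh^{3/2}\big(\eta\sqrt b\,\|x\|_T+\varepsilon^{-2}\|d\|_T\big).
$$

Both $G$ and $h$ are at most $(2\Phi)^C$, and none of the constants so far depends on $C_1$. For large $C_1$ we therefore have $CGh^{3/2}\eta\sqrt b\le1/4$, which yields $\|x\|_T\le(2\Phi b)^C\|d\|_T$.

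The definition of $e$, its two bounds and (10) give $\|u\|_T\le C\|x\|_T+\sqrt h\,\varepsilon^{-1}\|d\|_T$. This proves the upper bound. The lower bound is Theorem 2. ∎

**Corollary 7.** *Under Assumptions 1–3, the following statements hold.*

*(i) On any family of networks with a common $\kappa$, $\sup\gamma^\star<\infty$ if and only if $\sup\Phi<\infty$.*

*(ii) If $b(r)\le(2r)^\kappa$ for all $r\ge1$, then $\Phi\le\gamma^\star\le(2\Phi)^C$.*

*(iii) We always have $\gamma^\star\le C^{\ell+1}$. In particular, if $\lambda\le\lceil\operatorname{dist}/(1+\theta)\rceil$ with $0<\theta\le1$, then $\gamma^\star\le e^{C/\theta}$.*

*Proof.* Parts (i) and (ii) follow from (18), (8) and the respective bounds on $b(h)$.

For (iii), we have $\Phi\le\sum_{a\le\ell}\kappa^{2a}$ and $b(h)\le\kappa^{C(\ell+1)}$. Under the speed condition, a geodesic path of length $a$ satisfies $a<a/(1+\theta)+1$, so $\ell<1+1/\theta$. ∎

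**Remark 2.** Any upper bound on $\Phi$ can be used to choose $h$ and $\eta$, and then replaces $\Phi$ in the guarantee. For general compact convex sets, Theorem 2 is unchanged. Taking $c_i(z)=\Delta_i^0z$ for a fixed $\Delta_i^0\in\mathbf\Delta_i$ gives the upper bound with $\mathbf H_i$ replaced by $2\mathbf H_i$.

### 3.5 Norm-Bounded Uncertainty

The criterion becomes explicit for the norm balls

$$
\mathbf\Delta_i=\{\Delta_i:(\Delta_i-\Delta_i^0)(\Delta_i-\Delta_i^0)^\top\preceq\bar\delta_iI\}. \tag{19}
$$

This is the form of prior knowledge used by Nestor and Teng (2026), here with an arbitrary center. Define $\Gamma_0=1$ and

$$
\Gamma_a:=\max_{j\in\mathcal V}\ \sum_{\substack{j=i_0\to\cdots\to i_a\\ \text{geodesic}}}\bar\delta_{i_1}\cdots\bar\delta_{i_a},\qquad\Gamma:=\sum_{a=0}^{\ell}\sqrt{\Gamma_a}.
$$

For each $j$, the inner sums follow from a recursion over the layers of $\lambda(j,\cdot)$. All the $\Gamma_a$ are therefore computable in polynomial time.

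**Proposition 8.** *Under Assumptions 1 and 3 with the sets (19), we have $g_a=\sqrt{\Gamma_a}$ and $\Phi\le\Gamma\le10\Phi^2$. Hence, on a family with a common $\kappa$, $\gamma^\star$ is bounded if and only if $\Gamma$ is bounded. If $\bar\delta_i\ge\bar\delta>1$ for all $i$, then*

$$
\bar\delta^{\,\ell/2}\le\gamma^\star\le C^{\ell+1}. \tag{20}
$$

*Proof.* The set $\mathbf H_i$ is the ball of radius $\bar\delta_i^{1/2}$ about zero. Since each $B_j$ is an isometry,

$$
\|(H_\tau B\phi)_i\|^2\le\bar\delta_i\sum_{j\in\mathcal N_i:\ \tau(j)=\tau(i)-1}\|\phi_j\|^2. \tag{21}
$$

Iterate (21) $a$ times and sum over $i$. Only geodesic paths occur, so $g_a^2\le\Gamma_a$.

Conversely, take $\tau=\lambda(j,\cdot)$ and start from a unit vector at $j$. Every geodesic path from $j$ advances one layer per step. Choosing rank-one matrices $H_i$ layer by layer gives equality in (21) at each step. Thus $g_a^2\ge\Gamma_a$.

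By Lemma 1, $\Phi\le\sum_ag_a\le2\Phi(4\Phi+1)\le10\Phi^2$. The remaining claims follow from Corollary 7 and $\gamma^\star\ge\Phi\ge g_\ell$. ∎

For a connected graph with bidirectional couplings and $\lambda=\operatorname{dist}$, the number $\ell$ is the diameter. In the regime of (20), every controller then has a gain exponential in the diameter. For $\lambda=\lceil\operatorname{dist}/(1+\theta)\rceil$ and diameter at least $1/\theta$, we have $\ell=\lceil1/\theta\rceil$. The order $1/\theta$ in Corollary 7(iii) is therefore sharp.

## 4. Examples

**Grids.** Consider $\{1,\dots,L\}^D$ with $L\ge2$, nearest-neighbor coupling, scalar agents with $A_i'=0$ and $B_i=1$, and $\lambda=\operatorname{dist}$. Let the sets (19) have a common value $\bar\delta$.

At most $2^DD^a$ geodesic paths of length $a$ start at any vertex. For $a<L$, exactly $D^a$ start at a corner. For fixed $D$ and $\bar\delta$, Proposition 8 and Corollary 7 give three regimes as $L\to\infty$.

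| Uncertainty | Optimal gain $\gamma^\star$ |
|---|---|
| $\bar\delta<1/D$ | bounded |
| $\bar\delta=1/D$ | between $\sqrt{L/10}$ and $L^C$ |
| $\bar\delta>1/D$ | $e^{\Theta(L)}$ |

Any fixed increase in message speed makes the gain bounded in all three regimes.

For comparison, suppose that a static gain $K$, distributed or not, has a common quadratic Lyapunov function for all consistent plants. Then $K+\Delta^0\pm H$ are strict contractions in the associated norm for every $H\in\mathbf H$. So is their half-difference $H$.

Let $\omega>0$ be the Perron vector of the adjacency matrix plus the identity, with eigenvalue $\mu$, and let $\phi_i=\sqrt{\omega_i}$. Choosing each row $H_i$ parallel to $[\phi_j]_{j\in\mathcal N_i}$, with norm $\bar\delta^{1/2}$, gives $H\phi=(\bar\delta\mu)^{1/2}\phi$. Hence $\bar\delta\mu<1$ is necessary.

Since $\mu\to2D+1$, every such design fails on large grids when $\bar\delta>1/(2D+1)$. This includes the LMIs of Nestor and Teng (2026). Over the same links, the controller (12) has bounded gain for every $\bar\delta<1/D$, and no admissible controller goes further.

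**Swing dynamics.** The state of a bus consists of its angle and frequency. If the inertias are known, input scaling gives $B_i=[0\ \ 1]^\top$, and the line couplings are matched. Each agent has one input, so Assumption 2 admits the exact intersection of its data ellipsoid with any compact convex prior set.

Suppose that the prior knowledge includes the fact that neighbors interact only through their angles. Then $H_{ij}B_j=0$ for $j\ne i$, and hence $\Phi=1$. For bounded degrees and fixed parameter bounds, one exchange per step gives a size-independent gain at every noise level of the offline data.

## 5. Conclusion

For gray-box networks with matched uncertainty satisfying Assumptions 1–3 and uniform local bounds, a size-independent $\ell_2$-gain is achievable exactly when the wavefront gain is bounded. The offline data must limit the amplification along paths that messages cannot overtake. All remaining uncertainty can be handled online.

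The constants in the upper bound are large, and the controller is intended to establish the threshold. Its guarantee bounds the mean-square cost under stochastic disturbances from the first step, but we do not claim $\mathcal H_2$-optimality, and the lower bound concerns worst-case disturbances. Exact conditions for unmatched couplings, unknown input matrices and output feedback remain open.

## References

Bamieh, B. and Voulgaris, P.G. (2005). A convex characterization of distributed control problems in spatially invariant systems with communication constraints. *Systems & Control Letters*, 54(6).

Berberich, J., Scherer, C.W., and Allgöwer, F. (2023). Combining prior knowledge and data for robust controller design. *IEEE Trans. Automatic Control*, 68(8).

Chen, X., Ghai, U., Hazan, E., and Megretski, A. (2021). Robust online control with model misspecification. arXiv:2107.07732.

Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*.

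Cusumano, S.J. and Poolla, K. (1988). Adaptive control of uncertain systems: A new approach. *American Control Conference*.

Gavel, D.T. and Šiljak, D.D. (1989). Decentralized adaptive control: Structural conditions for stability. *IEEE Trans. Automatic Control*, 34(4).

Kreisselmeier, G. and Smith, M.C. (1986). Stable adaptive regulation of arbitrary nth-order plants. *IEEE Trans. Automatic Control*, 31(4).

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1).

Nestor, M.C.A. and Teng, F. (2026). Distributed synthesis of gray-box distributed $\mathcal H_2$ controllers. arXiv:2605.17597.

Rantzer, A. (2021). Minimax adaptive control for a finite set of linear systems. *Learning for Dynamics and Control*.

Renganathan, V., Rantzer, A., and Kjellqvist, O. (2023). Distributed adaptive control for uncertain networks. arXiv:2310.17364.

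Rotkowitz, M., Cogill, R., and Lall, S. (2010). Convexity of optimal control over networks with delays and arbitrary topology. *Int. J. Systems, Control and Communications*, 2.

Shakouri, A., Heidema, M., and van Waarde, H.J. (2026). Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010.

Strehl, A.L. and Littman, M.L. (2007). Online linear regression and its application to model-based reinforcement learning. *Advances in Neural Information Processing Systems*.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Automatic Control*, 65(11).

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4).

Xie, L.-L. and Guo, L. (2000). How much uncertainty can be dealt with by feedback? *IEEE Trans. Automatic Control*, 45(12).

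Yu, J., Ho, D., and Wierman, A. (2023). Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.*, 7(1), Article 26.
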